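\documentclass[onecolumn]{IEEEtran}

\usepackage{amsmath, amsthm, amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{claim}{Published Claim}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Const}{\mathrm{Const}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{Grouped Incoherent Measurements in Compressive Sensing:\\
A Counterexample and a Short Proof\\ of the Corrected Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compressive sensing (CS) recovers a sparse signal from a few random rows of a unitary matrix. When the rows can only be selected in groups, a theorem of Polak, Duarte, and Goeckel asserts that the number of measurements needed with perfectly incoherent bases grows by at most a penalty factor $\gamma$. In this paper, we show that the theorem is false as stated, already for the Walsh--Hadamard matrix, and we give a short elementary proof of a corrected version. The corrected bound implies the published one whenever the sparsity is at least $\log^2(N/\delta)$, where $N$ is the signal length and $\delta$ the failure probability. For arbitrary sparsity, it implies the published bound with $\log(N/\delta)$ raised to the power $3/2$, and no smaller power is possible. The proof uses neither Talagrand's inequality nor the golfing scheme, and it improves the dependence on the coherence.
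\end{abstract}

\section{Introduction}

Many sensing systems cannot choose their samples one at a time. A magnetic resonance scanner, for example, collects a whole trajectory of Fourier coefficients at once. The classical guarantees of compressive sensing (CS) \cite{CR07} concern individually chosen samples, so it is natural to ask what such grouping costs.

Polak, Duarte, and Goeckel \cite{PDG15} proposed an answer in terms of a penalty factor $\gamma$, which measures how closely the rows within a group align on the signal support. Their argument combines a matrix Bernstein inequality, Talagrand's inequality for empirical processes, and a case analysis. Other guarantees for grouped sampling appear in \cite{BBW16,BBW19}, which use the golfing scheme of \cite{Gro11,CP11}, and in \cite{ABB21}, which is the work closest to ours.

In this work, we look for a simpler proof of the main theorem of \cite{PDG15}. \emph{That theorem cannot be proved at its stated strength, because it is false.} We therefore prove a corrected bound with one additional term, and we show by example that this term is necessary. The published statement follows whenever the additional term is dominated. The proof of the corrected bound consists of two short exponential-moment computations, each of which adds one group at a time. Beyond elementary facts, it quotes only the Golden--Thompson and Hoeffding inequalities.

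Section~\ref{background} fixes the notation and recalls the published statement. Section~\ref{analysis} proves the corrected bound and derives the cases of the published statement that it contains. Section~\ref{counter} presents the counterexample and locates the error in the published proof; it is not needed for Section~\ref{analysis}. Section~\ref{conclusions} offers conclusions, and the appendices prove four short lemmas.

\section{Background}\label{background}

\subsection{Compressive Sensing}

Let $A$ be an $N\times N$ matrix with $A^HA=I$ and $N\ge2$. We write $A_\Omega$ for its rows indexed by $\Omega$, and $A_{\Omega T}$ for the columns of $A_\Omega$ indexed by $T$. The signal $c_0$ has a fixed support $T$ of size $s=|T|\ge 1$ and signs $z\in\{\pm1\}^T$. We call it \emph{recovered} if it is the unique solution of
\begin{equation}\label{l1}
\min_c \|c\|_1 \quad\text{s.t.}\quad A_\Omega c=A_\Omega c_0 .
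\end{equation}
An unmarked norm is the Euclidean or spectral norm. For a failure probability $0<\delta<1$ we set
\[
L=\log(5N/\delta),\qquad\text{so that}\qquad 1\le L\le 4\log(N/\delta).
\]

\subsection{Incoherent Measurements}

The coherence of $A$ is $\mu=\max_{i,j}|A(i,j)|$, and it satisfies $N\mu^2\ge1$. Cand\`es and Romberg \cite{CR07} proved that $M$ random rows recover a signal with random signs, with probability $1-\delta$, once $M$ exceeds constant multiples of both $N\mu^2sL$ and $L^2$. We keep their general plan: we verify the least-squares recovery criterion of Fuchs \cite{Fuc04} and treat the signs with Hoeffding's inequality.

\subsection{Grouped Incoherent Measurements}

Let $G=\{G_1,\ldots,G_{N/g}\}$ be a partition of the rows into groups of size $g$, and let $M\le N$ be a positive multiple of $g$. Throughout, $\Omega$ is the union of $M/g$ distinct groups chosen uniformly at random, and $z$ is uniform and independent of $\Omega$. The penalty factor of \cite{PDG15} is
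\begin{equation}\label{gamma}
\gamma=\max_i\big\|\overline{A_{G_iT}}\big\|_{2\to1}
=\max_i\big\|(\overline{A_{G_iT}})^H\big\|_{\infty\to2}.
\end{equation}
The bar rescales each row to unit length, which presupposes that these rows are nonzero. The two expressions agree by duality.

\begin{claim}[{\cite[Theorem 2]{PDG15}}]
There is a numerical constant such that, if
\begin{equation}\label{published}
M\ge\Const\cdot\gamma\,\mu^3N^{3/2}\,s\log(N/\delta),
\end{equation}
then with probability exceeding $1-\delta$ every signal with support $T$ and signs $z$ is recovered.
\end{claim}

\section{Performance Analysis}\label{analysis}

\subsection{Bounds Provided by the Performance Metric}

Define
\[
\alpha=g\mu^2,\qquad \beta=\gamma\mu^2s .
\]
Let $B=A_{G_iT}$ for some group, and let $a$ be any column of $A_{G_i}$. Each row of $B$ has length at most $\mu\sqrt s$, so \eqref{gamma} gives $\|B^Hy\|\le\gamma\mu\sqrt s\,\|y\|_\infty$ for all $y$. We apply this to $y=a$, where $\|y\|_\infty\le\mu$, and to $y=Bf$, where $\|y\|_\infty\le\mu\sqrt s\,\|f\|$. Together with the trivial bound on $\|a\|$, we obtain
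\begin{equation}\label{basic}
\|B^Ha\|\le\beta/\sqrt s,\qquad \|B\|^2=\|B^HB\|\le\beta,\qquad \|a\|^2\le\alpha .
\end{equation}
The proof below uses $\gamma$ and $\mu$ only through \eqref{basic}.

\subsection{Recovery Guarantees}

We now state the corrected requirement on the number of measurements.

\begin{thm}\label{main}
Suppose that
\begin{equation}\label{corrected}
M\ge 288\,N\mu^2\,\big(\gamma s+g\min\{s,L\}\big)\,L .
\end{equation}
Then with probability exceeding $1-\delta$ every signal with support $T$ and signs $z$ is recovered.
\end{thm}

The first term of \eqref{corrected} is the published requirement, with $\mu^3N^{3/2}$ lowered to $N\mu^2$. The second term is the correction.

Each branch of the minimum has a precedent. For $s\ge L$, the theorem can be deduced, up to constants, from \eqref{basic} and a result of Adcock, Boyer, and Brugiapaglia \cite[Theorem 3.10]{ABB21}. For $s\le L$, it is close to the condition $M\ge\Const\cdot gN\mu^2s\log(4N)\log(12/\delta)$ that follows from the golfing analysis of Bigot, Boyer, and Weiss \cite[Theorem 3.1 and Proposition 3.3]{BBW16}. We use neither result. Our contribution here is one elementary argument for both ranges.

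\begin{IEEEproof}
Put $m=M/g$, $p=M/N$, and $\ell=\min\{s,4L\}$. Hypothesis \eqref{corrected} implies
\begin{equation}\label{hyp}
p\ge 288\,\beta L+72\,\alpha\ell L .
\end{equation}
Draw groups $D_1,\ldots,D_m$ independently and uniformly, with replacement. Form $\Omega$ by adding uniformly chosen unused groups until there are $m$ distinct ones. By symmetry, $\Omega$ has the required distribution. Let $B_i=A_{D_iT}$ and, for $t\notin T$, let $a_{it}$ be column $t$ of $A_{D_i}$. Since the columns of $A$ are orthonormal,
\begin{equation}\label{means}
m\,\E B_i^HB_i=pI,\qquad \E B_i^Ha_{it}=0,\qquad m\,\E\|a_{it}\|^2=p .
\end{equation}
Define
\[
S=\sum_{i=1}^mB_i^HB_i,\qquad v_t=\sum_{i=1}^mB_i^Ha_{it}.
\]

\emph{Recovery criterion.} It suffices that $S$ be invertible and that the vectors $w_t=S^{-1}v_t$ satisfy
\begin{equation}\label{criterion}
|z^Hw_t|<1\quad\text{for all }t\notin T.
\end{equation}
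Indeed, let $h\ne0$ and $A_\Omega h=0$. Then $B_ih_T=-\sum_{t\notin T}h_ta_{it}$ for each $i$. Multiplying by $B_i^H$ and summing over $i$ gives $h_T=-\sum_{t\notin T}h_tw_t$. Hence $h_{T^c}\neq0$ and $|z^Hh_T|<\|h_{T^c}\|_1$, so
\[
\|c_0+h\|_1\ge\|c_0\|_1+\re(z^Hh_T)+\|h_{T^c}\|_1>\|c_0\|_1 .
\]

\emph{Randomness of the groups.} We control $S$ and $v_t$ with the next two lemmas, proven in Appendices~\ref{app1} and~\ref{app2}.

\begin{lemma}\label{matrix}
Let $X_1,\ldots,X_m$ be independent copies of an $s\times s$ random matrix $X$ with $0\preceq X\preceq\beta I$ and $m\,\E X=pI$. Then
\[
P\Big(\lambda_{\min}\Big(\sum_i X_i\Big)\le p/2\Big)\le s\,e^{-p/(8\beta)}.
\]
\end{lemma}

\begin{lemma}\label{vector}
Let $u_1,\ldots,u_m$ be independent copies of a mean-zero random vector $u\in\mathbb{C}^s$ with $m\,\E\|u\|^2\le\tau$ and $m\,\E|f^Hu|^2\le\nu\|f\|^2$ for all $f$. Let $L\ge1$ and $\rho>0$ satisfy $\rho^2\ge\tau+2\nu L$ and $\|u\|\le\rho/(2L)$ almost surely. Then
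\[
P\Big(\Big\|\sum_iu_i\Big\|\ge3\rho\Big)\le e^{-L}.
\]
\end{lemma}

Fix $t\notin T$ and take $u_i=B_i^Ha_{it}$. By \eqref{basic},
\begin{equation}\label{variances}
\|u_i\|^2\le\beta\|a_{it}\|^2,\qquad |f^Hu_i|^2\le\alpha\|B_if\|^2,
\end{equation}
so \eqref{means} allows $\tau=p\beta$ and $\nu=p\alpha$. Choose $\rho=p/(6\sqrt\ell)$. From \eqref{hyp}, $\ell\le4L$, and $\ell\le s$, we get
\[
\rho^2=\frac{p^2}{36\ell}\ge p\beta+2p\alpha L,\qquad
\|u_i\|\le\frac{\beta}{\sqrt s}\le\frac{p}{288L\sqrt\ell}\le\frac{\rho}{2L}.
\]
Thus Lemma~\ref{vector} applies to each $v_t$. Lemma~\ref{matrix} applies to $S$, with $p/(8\beta)\ge L$. Outside an event of probability at most $se^{-L}+(N-s)e^{-L}=Ne^{-L}$, the matrix $S$ is therefore invertible and
\[
\|w_t\|<\frac2p\cdot3\rho=\frac1{\sqrt\ell}\quad\text{for all }t\notin T.
\]

\emph{Randomness of the signs.} Condition on such a draw of the groups. If $\ell=s$, then \eqref{criterion} holds for every $z$ by Cauchy--Schwarz. If $\ell=4L$, we use Hoeffding's inequality \cite[Theorem 2.8]{BLM13}, which states that $P(|z^Hr|\ge\theta)\le2\exp(-\theta^2/(2\|r\|^2))$ for real $r$ and $\theta>0$. Applied to the real and imaginary parts of $w_t$ with $\theta=1/\sqrt2$, it gives $P(|z^Hw_t|\ge1)\le4e^{-L}$. In both cases the total failure probability is at most $Ne^{-L}+4(N-s)e^{-L}<5Ne^{-L}=\delta$.
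\end{IEEEproof}

\subsection{Comparison with the Published Requirement}

To compare \eqref{corrected} with \eqref{published}, we need a standard form of Khintchine's inequality:
\begin{equation}\label{khintchine}
\E|z^Hr|\ge\|r\|/\sqrt3\qquad\text{for all }r\in\mathbb{C}^s.
\end{equation}
To see this, put $\xi=|z^Hr|$. Expanding gives $\E\xi^2=\|r\|^2$ and $\E\xi^4\le3\|r\|^4$, and H\"older's inequality gives $(\E\xi^2)^3\le(\E\xi)^2\,\E\xi^4$.

\begin{cor}\label{range}
The Published Claim is true, even with $N\mu^2$ in place of $\mu^3N^{3/2}$, after any one of the following amendments:
\begin{itemize}
\item[(a)] one assumes $s\ge\log^2(N/\delta)$;
\item[(b)] $\log(N/\delta)$ is replaced by $\log^{3/2}(N/\delta)$;
\item[(c)] the constant is multiplied by $\sqrt{\min\{g,s\}}$.
\end{itemize}
It is true without amendment whenever $\min\{g,s\}\le N\mu^2$, and in particular for $g=1$.
\end{cor}

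\begin{IEEEproof}
Let $B=A_{G_1T}$. For uniform $y\in\{\pm1\}^g$ we have $\E\|\overline B^Hy\|^2=g$, so $\gamma\ge\sqrt g$. By \eqref{khintchine} we have $\E\|\overline Bz\|_1\ge g/\sqrt3$, so $\gamma\ge g/\sqrt{3s}$. The ratio of the two terms in \eqref{corrected} therefore satisfies
\[
\frac{g\min\{s,L\}}{\gamma s}\le\sqrt3\,\min\Big\{\sqrt g,\ \sqrt s,\ \frac{L}{\sqrt s}\Big\}\le\sqrt{3L}.
\]
Since $L\le4\log(N/\delta)$, parts (a)--(c) follow from Theorem~\ref{main}. The last assertion follows from (c), because $\mu^3N^{3/2}=N\mu^2\sqrt{N\mu^2}$.
\end{IEEEproof}

\section{A Counterexample}\label{counter}

In this section, we show that the second term of \eqref{corrected} is needed even when $\mu$ and $\gamma$ are as small as possible. We first construct the groups and then compare the outcome with \eqref{published}.

\subsection{Grouped Walsh--Hadamard Measurements}

\begin{thm}\label{lower}
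Let $b,g,s$ be powers of two with $512\le b\le s$ and $g\le s$. Let $d\ge4b$ be an integer with $s\le2^{d/8}$. Let $A$ be the normalized Walsh--Hadamard matrix of order $N=s2^d$, so that $N\mu^2=1$. There are a support $T$ of size $s$ and a partition $G$ into groups of size $g$, with $\gamma=\sqrt g$, such that the following holds. If
\[
M\le gbd/128,
\]
then with probability at least $1-400/b$ no signal with support $T$ and signs $z$ is a minimizer of \eqref{l1}.
\end{thm}

The groups are arranged so that exponentially many columns outside $T$ show the same sign pattern, up to an overall sign, within every group. These columns then reproduce part of the measurements at a lower $\ell_1$ cost than the columns in $T$.

\begin{IEEEproof}
\emph{Construction.} Let $W$ be the $s\times s$ Walsh--Hadamard matrix with entries $\pm1$. Its first column consists of ones, and $WW^H=sI$. For $k,x\in\F_2^d$ put $\chi_k(x)=(-1)^{k\cdot x}$. Index the rows and columns of $A$ by $\{1,\ldots,s\}\times\F_2^d$, so that
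\[
A\big((r,x),(j,k)\big)=N^{-1/2}\,W(r,j)\,\chi_k(x),
\]
and let $T=\{(j,0):1\le j\le s\}$.

Split $\{1,\ldots,s\}$ into classes $C_1,\ldots,C_b$ of equal size. For $r\in C_n$, let $e(r)$ be the $n$th standard basis vector of $\F_2^d$. Also fix any partition of $\{1,\ldots,s\}$ into sets $U$ of size $g$. The groups are
\[
G_{U,x}=\{(r,\,x+e(r)):r\in U\},\qquad x\in\F_2^d .
\]
They partition the rows of $A$. On $T$, each group consists of $g$ orthogonal rows of $N^{-1/2}W$, so $\gamma=\sqrt g$.

We use two lemmas, proven in Appendices~\ref{app3} and~\ref{app4}.

\begin{lemma}\label{pattern}
With probability at least $1-335/b$ over $z$, there is $\sigma\in\{\pm1\}^s$, constant on each class, with $\sigma^HWz/s\ge\sqrt b/2$.
\end{lemma}

\begin{lemma}\label{riesz}
Let $x_1,\ldots,x_m$ be independent and uniform in $\F_2^d$, let $K\subseteq\F_2^d\setminus\{0\}$ be nonempty, and let $0<\epsilon\le1$. Define
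\[
q_k=\frac1{\epsilon|K|}\prod_{i=1}^m\big(1+\epsilon\chi_k(x_i)\big)\ge0,\qquad
\Delta_0=\sum_{k\in K}q_k-\frac1\epsilon,\qquad
\Delta_i=\sum_{k\in K}q_k\chi_k(x_i)-1\quad(i\ge1).
\]
Then $\E\Delta_i^2\le e^{\epsilon^2m}/(\epsilon^2|K|)$ for $0\le i\le m$.
\end{lemma}

\emph{A likely event.} Fix $z$ and $\sigma$ as in Lemma~\ref{pattern}. Let $K$ consist of the $k$ with $k_{b+1}=1$ and $\chi_k(e(r))=\sigma_r$ for all $r$. These conditions prescribe the first $b+1$ bits of $k$, so $0\notin K$ and $|K|=2^{d-b-1}\ge2^{d/2}$.

Generate $\Omega$ from $m=M/g$ independent draws $G_{U_i,x_i}$, as in the proof of Theorem~\ref{main}, and apply Lemma~\ref{riesz} with $\epsilon=4/\sqrt b$. Since $\epsilon^2m\le d/8$ and $e^{1/8}<2^{1/4}$, we have $\E\Delta_i^2\le b2^{-d/4}$. Using $g\le2^{d/8}$ and $2mb\le d^3$, we find that
\[
Q=\Delta_0^2+g\sum_{i=1}^m\Delta_i^2\qquad\text{satisfies}\qquad
\E Q\le2gmb\,2^{-d/4}\le d^32^{-d/8}.
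\]
Hence $Q<1$ and the $x_i$ are distinct, except with probability at most $d^32^{-d/8}+m^22^{-d}$. This is at most $2/d$, because $m\le d^2$ and $d\ge2048$. Including Lemma~\ref{pattern}, the exceptional probability is below $400/b$. Outside the exceptional event, $\Omega$ is exactly the union of the $m$ drawn groups.

\emph{A descent direction.} Define $h^0\in\mathbb{R}^N$ by $h^0_T=-W^H\sigma/s$, by $h^0(1,k)=q_k$ for $k\in K$, and by zero elsewhere. On a row of the $i$th drawn group,
\[
(Ah^0)\big(r,x_i+e(r)\big)=N^{-1/2}\Big(-\sigma_r+\sigma_r\sum_{k\in K}q_k\chi_k(x_i)\Big)=N^{-1/2}\sigma_r\Delta_i .
\]
Let $h=h^0-A_\Omega^HA_\Omega h^0$. The rows of $A_\Omega$ are orthonormal, so $A_\Omega h=0$ and
\[
\|h-h^0\|_1\le\sqrt N\,\|A_\Omega h^0\|\le\sqrt Q<1 .
\]
Moreover, $z^Hh^0_T\le-\sqrt b/2$ and $\|h^0_{T^c}\|_1=1/\epsilon+\Delta_0<\sqrt b/4+1$. Therefore
\[
z^Hh_T+\|h_{T^c}\|_1<-\sqrt b/4+2<0 .
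\]
For any $c_0$ with support $T$ and signs $z$, and all small $\theta>0$, the vector $c_0+\theta h$ is feasible in \eqref{l1} and
\[
\|c_0+\theta h\|_1=\|c_0\|_1+\theta\big(z^Hh_T+\|h_{T^c}\|_1\big)<\|c_0\|_1 .
\]
Thus $c_0$ is not a minimizer.
\end{IEEEproof}

\subsection{Consequences for the Published Claim}

\begin{cor}\label{false}
The Published Claim is false for every value of its constant. It remains false if $\log(N/\delta)$ is raised to any power smaller than $3/2$. It also remains false if the hypothesis $M\ge\Const\cdot\gamma N\mu^2\log^2(N/\delta)$ is added.
\end{cor}

\begin{IEEEproof}
In Theorem~\ref{lower}, take $g=s=b$, $d=4b$, and $M=b^3/32$, and let $\delta=1/2$. Then $\gamma=\sqrt b$, $N\mu^2=1$, and $\log(N/\delta)=\log(2b\cdot16^b)$ lies between $2b$ and $3b$. The right side of \eqref{published} and that of the added hypothesis are both $O(b^{5/2})$. With a power smaller than $3/2$ on the logarithm, the right side of \eqref{published} is $o(b^3)$. All of these requirements are thus met for large $b$, yet recovery has probability at most $400/b<1/2$.
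\end{IEEEproof}

Theorem~\ref{lower} also shows that the correction has the right order on both branches of the minimum. Let $\delta=1/2$, let $g\le s\le2^{d/8}$ with $s$ and $d$ large, and take for $b$ the largest power of two not exceeding $\min\{s,d/4\}$. Then $L$ is comparable to $d$, and $gbd$ is comparable to $g\min\{s,L\}L$.

The error in the published argument lies in the variance estimate in the proof of \cite[Lemma 2]{PDG15} (Appendix C of the arXiv version). In our notation, that estimate reads $|f^HB^Ha|^2\le\mu^2\|Bf\|^2$. Cauchy--Schwarz gives this only with $g\mu^2$ in place of $\mu^2$, as in \eqref{variances}. The missing factor is attained in the construction above: for $f=W^H\sigma/s$ and a column $(1,k)$ with $k\in K$, the two sides equal $g^2/N^2$ and $g/N^2$. Separately, the last step of the published proof discards a requirement of order $\gamma N\mu^2\log^2(N/\delta)$. By Corollary~\ref{false}, restoring that requirement does not repair the statement.

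\section{Conclusions and Future Work}\label{conclusions}

We have given an elementary proof that grouped sampling succeeds with a number of measurements of order $N\mu^2(\gamma s+g\min\{s,L\})L$. The factor $\gamma$ accounts for the whole cost of grouping when $s\ge\log^2(N/\delta)$. For sparser signals, a further factor of order $\sqrt{L}$ is always sufficient and sometimes necessary. Our counterexample uses very long signals and specially arranged groups, so it does not conflict with the experiments in \cite{PDG15}. It would be useful to know which practical group structures satisfy the bound without the second term at all sparsity levels.

\appendices

\section{Proof of Lemma \ref{matrix}}\label{app1}

This is the argument of Ahlswede and Winter \cite{AW02}. By convexity, $e^{-x}\le1-5x/8$ on $[0,1]$. Hence
\[
\E e^{-X/\beta}\preceq\Big(1-\frac{5p}{8m\beta}\Big)I\preceq e^{-5p/(8m\beta)}I .
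\]
The Golden--Thompson inequality states that $\tr e^{Y+Y'}\le\tr(e^Ye^{Y'})$ for Hermitian $Y,Y'$ \cite[Section IX.3]{Bha97}. With $S_i=X_1+\cdots+X_i$, it gives, by independence,
\[
\E\tr e^{-S_i/\beta}\le\tr\big(\E e^{-S_{i-1}/\beta}\;\E e^{-X_i/\beta}\big)\le e^{-5p/(8m\beta)}\,\E\tr e^{-S_{i-1}/\beta}.
\]
Thus $\E\tr e^{-S_m/\beta}\le se^{-5p/(8\beta)}$. If $\lambda_{\min}(S_m)\le p/2$, the trace is at least $e^{-p/(2\beta)}$, and Markov's inequality completes the proof.

\section{Proof of Lemma \ref{vector}}\label{app2}

Bounds of this form are known. They follow from Talagrand's inequality, and \cite{Jan26} gives a martingale version. The direct proof below is in the spirit of Pinelis \cite{Pin94} and of the pathwise reduction to scalar martingales of Rakhlin and Sridharan \cite{RS17}.

Let $V_i=u_1+\cdots+u_i$ and $R_i=(\rho^2+\|V_i\|^2)^{1/2}$, so that $R_i\ge R_0=\rho$. The square root lies below its tangent lines, so
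\[
R_i-R_{i-1}\le\frac{R_i^2-R_{i-1}^2}{2R_{i-1}}\le\re(f^Hu_i)+\frac{\|u_i\|^2}{2\rho},\qquad f=\frac{V_{i-1}}{R_{i-1}} .
\]
Here $\|f\|\le1$, and $f$ depends only on $u_1,\ldots,u_{i-1}$. Put $x=(L/\rho)\re(f^Hu_i)$ and $y=L\|u_i\|^2/(2\rho^2)$. Then $|x|\le1/2$ and $0\le y\le1/2$, which gives
\[
e^{L(R_i-R_{i-1})/\rho}\le e^{x+y}\le1+(x+y)+(x+y)^2\le1+x+2x^2+2y .
\]
Given $u_1,\ldots,u_{i-1}$, the variable $x$ has mean zero, so the right side has conditional mean at most
\[
1+\frac{2L^2\nu+L\tau}{m\rho^2}\le1+\frac Lm .
\]
Iterating over $i$ yields $\E e^{L(R_m-\rho)/\rho}\le e^L$. If $\|V_m\|\ge3\rho$, the exponent on the left is at least $2L$, and Markov's inequality completes the proof.

\section{Proof of Lemma \ref{pattern}}\label{app3}

Let $Z$ be the maximum of $\sigma^HWz/s$ over the sign vectors $\sigma$ that are constant on classes. Then $Z=\sum_{n=1}^b|\mathbf 1_{C_n}^HWz|/s$. Since $\|W^H\mathbf 1_{C_n}\|/s=1/\sqrt b$, inequality \eqref{khintchine} gives $\E Z\ge\sqrt{b/3}$.

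Let $Z_j$ be the value of $Z$ after $z_j$ is replaced by an independent copy $z_j'$. The Efron--Stein inequality states that $\operatorname{var}Z\le\sum_j\E(Z-Z_j)_+^2$ \cite[Theorem 3.1]{BLM13}. If $\sigma$ attains the maximum for $z$, then $f=W^H\sigma/s$ is a unit vector and $Z-Z_j\le f_j(z_j-z_j')$. Averaging over $z_j'$ gives $\operatorname{var}Z\le2\,\E\|f\|^2=2$. By Chebyshev's inequality,
\[
P\big(Z<\sqrt b/2\big)\le\frac{2}{b\,(1/\sqrt3-1/2)^2}\le\frac{335}{b}.
\]

\section{Proof of Lemma \ref{riesz}}\label{app4}

The weights $q_k$ are classical Riesz products. They express the all-ones vector approximately as a cheap combination of random sign vectors. For fully independent sign vectors, the existence of such combinations is known from the geometry of random polytopes \cite{LPRT05}. We need only pairwise independence.

Two distinct nonzero elements of $\F_2^d$ are linearly independent. The vectors $(\chi_k(x_1),\ldots,\chi_k(x_m))$, $k\in K$, are therefore uniform on $\{\pm1\}^m$ and pairwise independent. Taking expectations factor by factor,
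\[
\E q_k=\frac1{\epsilon|K|},\qquad
\E\, q_k\chi_k(x_i)=\frac1{|K|},\qquad
\E q_k^2=\frac{(1+\epsilon^2)^m}{\epsilon^2|K|^2}.
\]
Thus each $\Delta_i$ is a centered sum of $|K|$ pairwise independent terms, and its variance is at most $|K|\,\E q_k^2\le e^{\epsilon^2m}/(\epsilon^2|K|)$.

\begin{thebibliography}{99}

\bibitem{CR07} E. Cand\`es and J. Romberg, ``Sparsity and incoherence in compressive sampling,'' \emph{Inverse Problems}, vol. 23, no. 3, pp. 969--985, 2007.

\bibitem{PDG15} A. C. Polak, M. F. Duarte, and D. L. Goeckel, ``Performance bounds for grouped incoherent measurements in compressive sensing,'' \emph{IEEE Trans. Signal Process.}, vol. 63, no. 11, pp. 2877--2887, 2015. Numbering follows arXiv:1205.2118.

\bibitem{BBW16} J. Bigot, C. Boyer, and P. Weiss, ``An analysis of block sampling strategies in compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016. Numbering follows arXiv:1305.4446.

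\bibitem{BBW19} C. Boyer, J. Bigot, and P. Weiss, ``Compressed sensing with structured sparsity and structured acquisition,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 46, 2019. arXiv:1505.01619.

\bibitem{Gro11} D. Gross, ``Recovering low-rank matrices from few coefficients in any basis,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 3, 2011.

\bibitem{CP11} E. Cand\`es and Y. Plan, ``A probabilistic and RIPless theory of compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 11, 2011.

\bibitem{ABB21} B. Adcock, C. Boyer, and S. Brugiapaglia, ``On oracle-type local recovery guarantees in compressed sensing,'' \emph{Inf. Inference}, vol. 10, 2021. Numbering follows arXiv:1806.03789.

\bibitem{Fuc04} J.-J. Fuchs, ``On sparse representations in arbitrary redundant bases,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, no. 6, 2004.

\bibitem{BLM13} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.

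\bibitem{AW02} R. Ahlswede and A. Winter, ``Strong converse for identification via quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, no. 3, 2002.

\bibitem{Bha97} R. Bhatia, \emph{Matrix Analysis}. Springer, 1997.

\bibitem{Jan26} D. Janz, ``Self-normalised Bennett inequalities for Hilbert-valued martingales,'' arXiv:2608.15874, 2026.

\bibitem{Pin94} I. Pinelis, ``Optimum bounds for the distributions of martingales in Banach spaces,'' \emph{Ann. Probab.}, vol. 22, no. 4, 1994.

\bibitem{RS17} A. Rakhlin and K. Sridharan, ``On equivalence of martingale tail bounds and deterministic regret inequalities,'' in \emph{Proc. Conf. Learning Theory}, 2017. arXiv:1510.03925.

\bibitem{LPRT05} A. E. Litvak, A. Pajor, M. Rudelson, and N. Tomczak-Jaegermann, ``Smallest singular value of random matrices and geometry of random polytopes,'' \emph{Adv. Math.}, vol. 195, 2005.

\end{thebibliography}

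\end{document}
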